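# Cost Reoptimization for Bisimulation Metrics Simulates Any Computation, Even After Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics are commonly computed by a fixed point iteration that solves one transportation problem for each action and pair of states. Cost reoptimization stores the optimal flows and repairs them at the next iteration. Since the costs converge, one expects the repairs to cease, at least for generic parameters. We show that this fails. For every counter machine there is an open ball of Markov chains, of inverse polynomial radius, on which the stored flows carry out the machine's computation. Whether reoptimization settles is therefore undecidable, even when all rewards and transition probabilities are perturbed. On some open sets, every transportation problem needs a linear number of pivots at every iteration. We also find a sharp threshold for the natural remedy. A pivoting tolerance that decays geometrically, more slowly than the discount factor, always makes the flows settle. One that decays faster fails on an open set.

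## 1 Introduction

Bisimulation metrics measure how differently two states of a Markov decision process (MDP) behave, and they bound the error made by aggregating states (Ferns et al., 2004). Their main expense is the Kantorovich linear program (LP), which the standard iteration solves many times with slightly different costs.

Ferns, Castro, Precup and Panangaden (2006) proposed *cost reoptimization* to reduce this expense: each LP starts from its solution at the previous iteration. They argued that uniform convergence of the costs keeps successive solutions close, so that the whole run resembles the solution of a single LP with the limiting cost. In the one experiment where the method fit in memory, it roughly halved the running time. This suggests a question that, to our knowledge, has not been studied: *do the stored flows eventually stop changing?*

The analogous question for value iteration has a simple answer. Greedy actions are eventually optimal (Shapiro, 1968). Outside finitely many hyperplanes in the space of rewards, optimal actions are unique, so the greedy policy is eventually constant. Value iteration can still be intricate: finding the greedy action at a given horizon is EXPTIME-complete (Balaji et al., 2019), and tied actions lead to difficult reachability problems (Varonka & Watanabe, 2025). But switching forever requires a tie, and a random perturbation removes all ties. Perturbation need not make policy iteration fast (Christ & Yannakakis, 2023), but that algorithm always terminates.

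In this paper, we show that the bisimulation iteration is different. It has ties that survive every small perturbation of the MDP, and the quantities that break them at finite times evolve exactly as a recurrent neural network. Such networks are known to be universal when their weights are specified exactly (Siegelmann & Sontag, 1995; see also Koiran et al., 1994), and to lose this power under noise at each step (Maass & Orponen, 1998). Our case lies in between, since the weights are fixed but only approximately known. We give a simulation that works in this case. The resulting undecidability belongs to the method alone, as the metric can be computed exactly in polynomial time (Suilen & Pérez, 2026).

Section 2 fixes notation. Section 3 presents the simulation and its consequences, and Section 4 treats tolerances. Section 5 concludes. Proofs appear in Appendix A.

## 2 Background

### 2.1 Bisimulation Metrics

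An MDP has states $S=\{1,\dots,n\}$, a finite set of actions, rewards $r^a_s$ and transition distributions $P^a_s$. A *chain* is an MDP with one action, which we omit from the notation. The *distance* between two MDPs with the same states and actions is the largest difference between corresponding rewards or, in total variation, between corresponding distributions.

A *flow* from $P$ to $Q$ is a distribution $\lambda$ on $S\times S$ with marginals $P$ and $Q$. We call the elements of $S\times S$ *arcs*. The Kantorovich LP is

$$T_K(h)(P,Q)=\min_\lambda\sum_{x,y}\lambda(x,y)h(x,y).$$

For a discount factor $c\in(0,1)$, put $h_0=0$ and

$$h_{t+1}(s,s')=\max_a\big(|r^a_s-r^a_{s'}|+c\,T_K(h_t)(P^a_s,P^a_{s'})\big).\tag{1}$$

The update is a $c$-contraction in the uniform norm. Each $h_t$ is a pseudometric, and the limit is the bisimulation metric $d^c_{fix}$ (Ferns et al., 2006, Theorem 2.2).

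We write $x^+=\max(x,0)$, coordinatewise for vectors. For $\psi:S\to\mathbb R$ we write $d_\psi(x,y)=|\psi(x)-\psi(y)|$.

### 2.2 Cost Reoptimization

A *basis* of a Kantorovich LP is a spanning tree of the complete bipartite graph on two copies of $S$ that supports a flow. This flow is unique. A *pivot* exchanges one arc of the basis. The *reduced cost* of an arc is the alternating sum of costs around the cycle that it closes in the tree, and is zero for arcs of the tree.

Cost reoptimization stores a basis for each action and each unordered pair of distinct states. At iteration $t$ it keeps the stored flow if that flow is optimal for $h_t$, and otherwise pivots to an optimal one. The *settling time* $\tau$ is the supremum of the iterations at which some stored flow changes. Our bounds hold for every pivoting rule. Arithmetic is exact.

### 2.3 Counter Machines

A two-counter machine has three kinds of instruction: increment a counter and jump; branch on whether a counter is zero, decrementing it if it is not; and halt. On input $k$ the counters start at $(k,0)$. The *running time* $T\le\infty$ is the number of non-halting instructions executed. There is a fixed machine for which it is undecidable, given $k$, whether $T<\infty$ (Minsky, 1967).

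## 3 Exact Reoptimization

### 3.1 Simulation on Open Sets

**Theorem 3.1.** *Let $c_0\in(0,1)$ be rational. From a two-counter machine with $L$ instructions and an input $k$, one can compute a rational chain $M$ with $n=O(L)$ states and a rational radius $\sigma=c_0n^{-4}2^{-O(k+1)}$ with the following properties. Let $T$ be the running time. For every chain within distance $\sigma$ of $M$, every $c\in[c_0,1)$, and the LP of every pair of distinct states:*

1. *For $3\le t\le 6T+6$, no flow is optimal for both $h_{t-1}$ and $h_t$, and iteration $t$ takes at least $n/8$ pivots.*
2. *If $T<\infty$, the set of optimal flows is the same for all $t\ge18T+10$.*
3. *For $t\ge2$, every flow that is optimal for $h_t$ is optimal for $d^c_{fix}$.*

*In particular, $6T+6\le\tau\le18T+10$. The number $n$ does not depend on $k$, and may be replaced by any larger multiple of $8$.*

By part 3, the flows found at iteration 2 already solve the limiting LPs, so all later pivots are wasted. The polytope of flows has diameter $O(n)$ (Brightwell et al., 2006). Part 1 therefore puts the stored flow as far from the next optimum as any vertex can be, up to a constant factor.

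**Corollary 3.2.** *Fix a rational $c\in(0,1)$.*

1. *For every large multiple $n$ of $8$, there is a ball of $n$-state chains of radius $\Omega(n^{-4})$ on which every iteration $t\ge3$ takes $\Omega(n^3)$ pivots.*
2. *There are balls of radius $\Omega(n^{-4})$ on which $\tau$ is finite, but whose minimum values of $\tau$ have no computable bound in terms of $n$.*
3. *For some fixed $n$, it is undecidable whether a rational $n$-state chain has $\tau<\infty$. This holds even if the input includes a radius within which the answer is promised to be constant.*
4. *For this $n$, draw the rewards from $[0,1]$ and the transition rows from the simplex, uniformly and independently. No computable function $f$ satisfies $\Pr[f(j)<\tau<\infty]\le1/j$ for all $j$.*
5. *Replace each row of the chain $M$ of Theorem 3.1 by an empirical distribution. With $O(n/\sigma^2)$ samples per row, the conclusions of the theorem hold with probability at least $0.99$.*

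By the last part, combining reoptimization with the sampling method of Ferns et al. (2006) does not remove the phenomenon.

### 3.2 Ties That Survive Perturbation

If two sources lie to the left of two sinks on a line, both ways of matching them cost the same. This classical tie depends only on the order of the points. Rewards are points on a line, so the tie appears in $h_1$. We now describe an open set of chains on which its evolution can be followed exactly.

Let $n=4m$. Divide the states into blocks $v=1,\dots,m$, with states $v_j=4(v-1)+j$ for $j=1,\dots,4$. The difference between the two matchings of odd to even states in block $v$ is

$$z_v(h)=h(v_1,v_4)+h(v_3,v_2)-h(v_1,v_2)-h(v_3,v_4).$$

Define three functions on $S$ by the table below, with the exception that $g(n)=0$.

| | $v_1$ | $v_2$ | $v_3$ | $v_4$ |
|---|---|---|---|---|
| position $\ell$ | $4v$ | $4v+1$ | $4v+1$ | $4v+2$ |
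| rank $\pi$ | $4v-1$ | $4v-3$ | $4v$ | $4v-2$ |
| profile $g$ | $1$ | $0$ | $2$ | $-1$ |

Put $\eta=1/(16n^3)$, and let $G_s(j)=\sum_{x\le j}P_s(x)$.

**Definition 3.3.** A chain is a *zigzag chain* if, for all $s,j\in S$,

$$|r_s-\ell(s)|<\frac1{16n},\qquad\Big|G_s(j)-\frac jn-\eta\,\pi(s)g(j)\Big|<\frac\eta{10}.$$

Order any pair of distinct states so that $\pi(s)>\pi(s')$, and put $N=G_s-G_{s'}$. Then

$$N=\eta\big((\pi(s)-\pi(s'))g+\xi\big),\qquad\max_j|\xi(j)|<1/5.\tag{2}$$

Hence $|N(v_2)|<N(v_1)<N(v_3)$ and $N(v_4)\le0$. In particular, $P_s-P_{s'}$ is positive on odd states and negative on even states.

For any choice of numbers $\phi_v\in[N(v_2)^+,N(v_1)]$, define the *standard flow* $\lambda^\phi$ by

$$\begin{aligned}
\lambda^\phi(v_1,v_4)&=\phi_v,&\lambda^\phi(v_3,v_2)&=\phi_v-N(v_2),\\
\lambda^\phi(v_1,v_2)&=N(v_1)-\phi_v,&\lambda^\phi(v_3,v_4)&=N(v_3)-\phi_v,\\
\lambda^\phi((v+1)_1,v_4)&=-N(v_4)\quad(v<m),\quad&\lambda^\phi(x,x)&=\min(P_s(x),P_{s'}(x)),
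\end{aligned}$$

with zero on all other arcs. Its marginals are $P_s$ and $P_{s'}$.

**Theorem 3.4.** *In a zigzag chain, put $\psi_v(s)=G_s(v_2)$, $b_u=z_u(d_r)$ and $W_{uv}=\frac12z_u(d_{\psi_v})$. Then, for all $t\ge0$,*

$$z(h_{t+1})=b+c\,W z(h_t)^+.\tag{3}$$

*For $t\ge2$ and every pair of distinct states, the optimal flows for $h_t$ are exactly the standard flows in which $\phi_v$ is minimal whenever $z_v(h_t)>0$ and maximal whenever $z_v(h_t)<0$.*

Equation (3) is a recurrent network with one neuron per block, and its signs govern all the LPs at once. The next lemma lets us choose the network. It also shows that perturbing the chain creates no new connections or biases.

**Lemma 3.5.** *Suppose $0\le\bar b_u\le1/(16n)$ and $|\bar W_{uv}|\le\eta/20$ for all $u,v$. There is a zigzag chain $M$ with $(b,W)=(\bar b,\bar W)$, which is rational if these data are. If $\sigma<\eta/40$, every chain within distance $\sigma$ of $M$ is a zigzag chain. Its entries $b_u,W_{uv}$ are within $8\sigma$ of $\bar b_u,\bar W_{uv}$, and are exactly zero wherever those are zero.*

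### 3.3 Counting with Inexact Weights

Consider a network $y(t+1)=Uy(t)^+$. A *$\delta$-perturbation* of a nominal matrix and initial vector $(\bar U,\bar y)$ multiplies each entry by its own factor in $[e^{-\delta},e^\delta]$.

The usual encoding of a counter $p$ as $2^{-p}$ fails under such perturbations, because halving and doubling no longer cancel. We use two familiar devices instead. A counter is represented as a difference of nondecreasing registers. Also, as in ratiometric measurement, all registers pass in turn through the *same* multiplier, so that its unknown gain cancels in comparisons.

**Lemma 3.6.** *From a two-counter machine with $L$ instructions and an input $k$, one can compute $(\bar U,\bar y)$ with $O(L)$ neurons, together with any prescribed number of additional clock neurons. The matrix $\bar U$ does not depend on $k$ and has entries in $\{0,\frac1{100},1,2,-10\}$. The entries of $\bar y$ are in $\{0,100^{-k},1\}$. For $\delta=1/(200(k+1))$ and every $\delta$-perturbation:*

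1. *each clock neuron is nonzero with sign $(-1)^t$ for $0\le t\le6T+4$;*
2. *if $T<\infty$, then $y(t)=0$ for $t\ge18T+8$.*

## 4 Reoptimization with Tolerances

LP solvers ignore reduced costs that are only slightly negative. To retain convergence to $d^c_{fix}$, we let the tolerance decrease as $\varepsilon_t=\varepsilon_0\rho^t$, with $\varepsilon_0>0$. At iteration $t$, a stored basis is kept if all its reduced costs are at least $-\varepsilon_t$. Otherwise it is replaced by any basis with that property. The costs of the stored flows then take the place of $T_K$ in (1).

**Theorem 4.1.** *Let $c\in(0,1)$ and $\varepsilon_0>0$.*

1. *If $c<\rho<1$, then for every MDP, $\|h_t-d^c_{fix}\|=O(\rho^t)$ and $\tau<\infty$. For rational data and $\rho=(1+c)/2$, the quantity $(1-c)\tau$ is polynomially bounded in the input length.*
2. *If $0<\rho<c$, there is a nonempty open set of MDPs with four states and two actions on which a stored flow changes at every iteration $t\ge2$.*

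Part 1 adapts the classical turnpike argument of Shapiro (1968), and gives a precise sense in which the run does reduce to the limiting LPs. Part 2 shows that this argument cannot be extended to any faster rate than $c$. Persistent pivoting can be driven by reduced costs that decay almost as slowly as $c^t$.

## 5 Conclusions and future work

Convergence of the costs does not make the stored flows settle, even for generic MDPs. Rewards on a line produce stable ties, and the way these ties are broken can encode any computation. Implementations should therefore use a tolerance that decays more slowly than $c^t$.

Our open sets are small, and we have not shown that the behavior is common in applications. The probability that a random $n$-state chain never settles is positive for the values of $n$ in Corollary 3.2, but its order is unknown. We also leave open the boundary case $\rho=c$, and whether undecidability persists for every $\rho<c$.

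## Appendix A: Proofs

### A.1 Zigzag Chains

Call a pseudometric $h$ *near-linear* if $\|h-d_\ell\|\le1/(4n)$. Call it *strict* if

$$h(x,x')<h(x,y)+h(y,x')$$

whenever $y\in\{v_2,v_3\}$ and $x,x'$ are states of block $v$ other than $y$. We allow $x=x'$.

**Lemma A.1.** *Consider a pair of distinct states in a zigzag chain. If $h$ is near-linear, some optimal flow for $h$ is standard. If $h$ is also strict, every optimal flow is standard.*

*Proof.* Let $f$ take the values $(2,1,1,0)$ on each block. The *slack* $d_\ell(x,y)-f(x)+f(y)$ is a nonnegative integer. It vanishes exactly on the arcs inside a block with $\ell(x)\le\ell(y)$, and on the arcs $((v+1)_1,v_4)$. Standard flows use only such arcs.

Let $\lambda$ be optimal for $h$, and suppose it uses an arc of positive slack. Take any standard flow $\lambda^\phi$. The matrix $\lambda^\phi-\lambda$ has zero row and column sums, so it is a positive combination of alternating cycles whose signs agree with its own. Each cycle has at most $2n$ arcs. It increases only arcs used by $\lambda^\phi$ and decreases only arcs used by $\lambda$.

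One of these cycles decreases the arc of positive slack. The terms in $f$ cancel around a cycle, so its cost under $d_\ell$ is at most $-1$. Its cost under $h$ is then at most $-1+2n/(4n)<0$, contradicting optimality. Thus $\lambda$ uses only arcs of zero slack.

Next suppose $\lambda$ uses both $(x,y)$ and $(y,x')$, where $y\in\{v_2,v_3\}$ and $x,x'\ne y$. Then $x,x'$ belong to block $v$. Move a little mass from these two arcs to $(x,x')$ and $(y,y)$. This increases the mass on the diagonal without increasing the cost, and it lowers the cost if $h$ is strict. So no such pair of arcs is used if $h$ is strict, or if $\lambda$ maximizes the diagonal mass among optimal flows.

In either case no off-diagonal mass enters $v_3$, which has a surplus, and none leaves $v_2$, which has a deficit. Only the arcs of the standard flows remain. Among them, $((v+1)_1,v_4)$ alone joins the first $v$ blocks to the rest, so it carries $-N(v_4)$. The marginal constraints now determine all entries from $\phi_v=\lambda(v_1,v_4)$, and nonnegativity gives the stated interval for $\phi_v$. □

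**Lemma A.2.** *In a zigzag chain, $h_t$ is near-linear for $t\ge1$ and strict for $t\ge2$.*

*Proof.* The pseudometric $h_1=d_r$ is within $1/(8n)$ of $d_\ell$. Suppose $h=h_t$ is near-linear. By Kantorovich–Rubinstein duality and summation by parts, $T_K(h)(P_s,P_{s'})=\|G_s-G_{s'}\|_h$, where

$$\|N\|_h=\max_{f'}\sum_{j<n}N(j)\big(f'(j)-f'(j+1)\big)$$

and $f'$ ranges over the functions that are 1-Lipschitz for $h$. This is a seminorm. Since $\sum_jh(j,j+1)\le n-2+1/4$, we have $\|N\|_h\le n\max|N|$.

By (2), every Kantorovich term is at most $n\cdot2n\eta=1/(8n)$. Hence $h_{t+1}$ is near-linear.

For strictness, take $f'(x)=\min_vh(x,v_4)$. It is 1-Lipschitz and lies within $1/(4n)$ of the function $f$ from Lemma A.1. We have $\sum_jg(j)(f(j)-f(j+1))=5m-2$ and $\sum_j|g(j)|\le n$. Therefore

$$\|g\|_h\ge5m-2-\tfrac12\ge n/2.$$

By (2), $T_K(h)(P_x,P_y)$ is within $\eta n/5$ of $\eta|\pi(x)-\pi(y)|\,\|g\|_h$. The states $v_2$ and $v_3$ have the extreme ranks in their block. So, for the triples in the definition of strictness,

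$$|\pi(x)-\pi(y)|+|\pi(y)-\pi(x')|-|\pi(x)-\pi(x')|\ge2.$$

The Kantorovich terms thus satisfy the triangle inequality on these triples with a margin of at least $\eta(n-3n/5)>0$. Multiplying by $c$ and adding the pseudometric $d_r$ shows that $h_{t+1}$ is strict. □

*Proof of Theorem 3.4.* The cost of $\lambda^\phi$ is a linear function of $N$ plus $\sum_v\phi_vz_v(h)$. Together with the two lemmas, this gives the description of the optimal flows. Moreover,

$$\min_{\phi_v}\phi_vz_v=N(v_2)^+z_v^+-N(v_1)(-z_v)^+.$$

Using $x^+=(x+|x|)/2$, we obtain, for near-linear $h$ and $\pi(s)>\pi(s')$,

$$T_K(h)(P_s,P_{s'})=\Lambda_h(G_s-G_{s'})+\tfrac12\sum_vd_{\psi_v}(s,s')\,z_v(h)^+.$$

Here $\Lambda_h$ is a linear functional that does not depend on the pair.

In each of the pairs $(u_1,u_4)$, $(u_3,u_2)$, $(u_1,u_2)$, $(u_3,u_4)$, the first state has the larger rank. Combine their four instances of (1) with signs $+,+,-,-$. The terms in $\Lambda_h$ cancel, leaving (3) for $t\ge1$. For $t=0$, equation (3) is the definition of $b$. □

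*Proof of Lemma 3.5.* We use one observation. If the values of $\psi$ at $u_1,u_3$ both lie above, or both lie below, its values at $u_2,u_4$, then $z_u(d_\psi)=0$.

Set $r=\ell$ except at the states $u_3$. If $\bar b_u>0$, put $r_{u_3}=\ell(u_3)+\bar b_u/2$, which gives $b_u=\bar b_u$. If $\bar b_u=0$, put $r_{u_3}=\ell(u_3)-1/(32n)$, so that the observation applies.

For the transitions, start from $G_s(j)=j/n+\eta\pi(s)g(j)$. At $j=v_2$ this does not depend on $s$. For each $u,v$, write $w=\bar W_{uv}$ and add to $(G_{u_1}(v_2),\dots,G_{u_4}(v_2))$ the vector

$$(0,0,w,w)\ \text{ if }w>0,\qquad(0,|w|,|w|,0)\ \text{ if }w<0,\qquad\big(\tfrac\eta{20},0,\tfrac\eta{20},0\big)\ \text{ if }w=0.$$

In each case $W_{uv}=w$. The increments of $G_s$ are at least $1/n-\eta(3n+1)>0$, and $G_s(n)=1$, so we have defined a chain.

A perturbation of size $\sigma<\eta/40$ moves each $r_s$ and $G_s(j)$ by at most $\sigma$. This preserves the inequalities of Definition 3.3 and the separations that produce the zero entries. It changes each $z_u(d_\psi)$ in question by at most $8\sigma$. □

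### A.2 The Network

*Proof of Lemma 3.6.*

**Three registers.** Represent counter $j\in\{1,2\}$ as $p_j-p_0$, starting from $(p_0,p_1,p_2)=(0,k,0)$. To increment it, add one to $p_j$. To decrement it, add one to each of the other two registers. It is zero exactly when $p_j$ is minimal among the three.

This gives a program whose instructions add one to a register, branch on whether a register is minimal, or halt. It has at most $3L$ instructions, and its running time $T'$ satisfies $T\le T'\le3T$.

**Neurons.** There are four *data neurons*. Their nominal updates, with positive parts understood on the right, are

$$X_0\leftarrow X_1,\qquad X_1\leftarrow X_2+X_2',\qquad X_2\leftarrow X_0-10\,\mathrm{Add},\qquad X_2'\leftarrow\tfrac1{100}X_0-10\,\mathrm{Keep}.$$

Their nominal initial values are $(X_0,X_1,X_2,X_2')=(1,100^{-k},1,0)$. All other neurons, including Add and Keep, are *gates* of three types.

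- An OR gate has weight $2$ from each of its input gates.
- A NOR gate has weight $1$ from each data neuron and $-10$ from each of its input gates.
- The comparator $C_1$ has weight $1$ from $X_1,X_2,X_2'$ and $-10$ from $X_0$.

**The invariant.** Fix a $\delta$-perturbation. Multiplying $U$ by a positive scalar changes no signs. Rescale it so that the product of the weights around the cycle $X_0\to X_2\to X_1\to X_0$ is exactly $1$. All weights are then within a factor $e^{\pm2\delta}$ of nominal. The product $\alpha$ around the cycle through $X_2'$ is within a factor $e^{\pm4\delta}$ of $1/100$.

At time $t$, the registers numbered $t$, $t+1$, $t+2$ modulo 3 are held by $X_0$, by $X_1$, and by the pair $X_2,X_2'$, respectively. The *content* of a register is the value it will have on reaching $X_0$. Explicitly, the three contents are

$$X_0^+,\qquad U_{X_0X_1}X_1^+,\qquad U_{X_0X_1}\big(U_{X_1X_2}X_2^++U_{X_1X_2'}(X_2')^+\big).$$

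We allow $p_j=\infty$, with $\alpha^\infty=0$. Put $\omega_t=\alpha^{\min_jp_j(t)}$, which is nonincreasing in $t$. We maintain two properties while $\omega_t>0$:

- The content of register $j$ is exactly $\zeta_j\alpha^{p_j(t)}$, where $\zeta_j$ does not depend on $t$.
- Every gate is either *on*, with value at least $\omega_t/2$, or *off*, with value at most $0$.

Gates start with nominal value $0$ or $1$. Both properties then hold at time $0$, with $|\log\zeta_j|\le(4k+5)\delta$.

Suppose they hold at time $t$. Through connections of nominal weight $1$, a register contributes its content up to a factor $e^{\pm6\delta}$. Since $(4k+11)\delta\le11/200$, this contribution lies between $0.9\alpha^{p_j}$ and $1.1\alpha^{p_j}$. At time $t+1$ we therefore have the following.

- An OR gate is at least $\omega_t/2$ if some input was on, and is zero otherwise.
- A NOR gate is at least $0.9\omega_t$ if all inputs were off. Otherwise it is at most $3.3\omega_t-4.5\omega_t<0$.
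- If the register at $X_0$ was minimal, then $C_1\le2.2\omega_t-9\omega_t<0$. Otherwise $C_1\ge0.9\omega_t-11\alpha\omega_t\ge\omega_t/2$.
- If Add was on, then $X_2<0$. If it was off, it contributes exactly zero to $X_2$. The same holds for Keep and $X_2'$.

Thus the content leaving $X_0$ is multiplied by exactly $1$ if only Keep is on, by exactly $\alpha$ if only Add is on, and by $0$ if both are on. Accordingly, that register is unchanged, incremented, or set to $\infty$. The other contents do not change. The wiring below never has both gates off, so the two properties persist.

**Control.** Add is an OR gate and Keep is a NOR gate. Put $C_2=\mathrm{OR}(C_1)$ and $C_3=\mathrm{OR}(C_2)$. Each clock neuron is the NOR of itself.

Each instruction $q$ has OR gates $I_{q,0},\dots,I_{q,5}$, each feeding the next. The inputs of $I_{q,0}$ are the *exits*, defined below, that lead to $q$. An execution of $q$ begins when $I_{q,0}$ is on at a time divisible by 6. In the following list, time is counted from that moment.

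- *Add one to $p_j$.* Make $I_{q,j+2}$ an input of both Add and Keep. At time $j+3$, register $j$ is at $X_0$, Add is on and Keep is off. The increment is complete by time $j+4\le6$. The exit is $I_{q,5}$.
- *Test $p_j$.* Put $E_q=\mathrm{NOR}(I_{q,2})$, $E_q'=\mathrm{NOR}(I_{q,3})$ and $Z_q=\mathrm{NOR}(E_q,C_{3-j})$. The gate $E_q$ is off only at time 3 of an execution of $q$, and $E'_q$ only at time 4. At time 3, $C_{3-j}$ is off exactly if $p_j$ is minimal. So $Z_q$ can be on only at time 4, and it is on then exactly if $p_j$ is minimal. The exits are $\mathrm{OR}(Z_q)$ for the minimal branch and $\mathrm{NOR}(E_q',Z_q)$ for the other. The correct one is on at time 5, and both are off at all other times.
- *Halt.* Make $I_{q,0},I_{q,1},I_{q,2}$ inputs of Add only. There is no exit. Add and Keep are both on at times 1, 2 and 3, which erases all three registers.

The gates that start on are Keep, the clocks, all $E_q$ and $E_q'$, and $I_{q,0}$ for the first instruction. By induction, the network executes one instruction every six steps.

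The first time with $\omega_t=0$ is $t_*=6T'+4$, or never if $T'=\infty$. The strict inequalities for NOR gates show that the clocks alternate in sign up to and including $t_*$. This proves part 1.

Suppose the machine halts. No data neuron is positive from time $t_*$ on. Hence no NOR gate or comparator is positive from time $t_*+1$ on. At time $t_*+1$, only $C_2$, $C_3$ and the last gate of the halting instruction can be positive. At time $t_*+3$ nothing is positive, so $y(t)=0$ for $t\ge t_*+4$. Since $t_*+4\le18T+8$, part 2 follows. □

### A.3 The Simulation

*Proof of Theorem 3.1.* Use one block for each neuron of Lemma 3.6, and two further blocks $J,J'$. Take enough clocks that $m$ is even and at least $m/2=n/8$ blocks are clocks. Let $w=\eta/200$. For neurons $u,v$, put

$$\bar W_{uv}=w\bar U_{uv},\qquad\bar W_{uJ}=w\bar y_u,\qquad\bar W_{JJ'}=-w,\qquad\bar b_{J'}=\frac1{16n},\qquad\bar b_J=\frac{c_0w}{32n}.$$

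All other entries are zero. Let $M$ be the chain given by Lemma 3.5, and put

$$\sigma=\frac{\delta\,c_0\,w\,100^{-k-1}}{512\,n}.$$

Then $\sigma<\eta/40$, and $8\sigma$ is at most $\delta/2$ times the absolute value of any nonzero entry. So for every chain within distance $\sigma$ of $M$, each entry of $(b,W)$ is its nominal value times a factor in $[e^{-\delta},e^\delta]$.

By (3), $z(h_1)=b$. For $t\ge2$ we have

$$z_{J'}(h_t)=b_{J'}>0,\qquad z_J(h_t)=b_J+cW_{JJ'}b_{J'}<0,$$

because $c\ge c_0$. Thus $J$ fires exactly once. On the neurons,

$$z(h_{t+2})=b_J(cw)^{t+1}y(t)\qquad(t\ge0),$$

where $y$ is the trajectory of the $\delta$-perturbation $U_{uv}=W_{uv}/w$, $y_u(0)=W_{uJ}/w$.

For part 1, let $3\le t\le6T+6$. Every clock block $v$ has opposite nonzero signs under $h_{t-1}$ and $h_t$. By Theorem 3.4, optimal flows for these two costs have $\phi_v$ at opposite ends of its interval. One uses $(v_1,v_4)$, $(v_3,v_2)$ and $(v_3,v_4)$, and the other uses $(v_1,v_2)$. The union of the two bases therefore contains $n/8$ disjoint cycles. The earlier basis is a tree, so it omits an arc of each cycle. Each of those arcs takes a pivot to enter.

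For part 2, the vector $z(h_t)$ is constant for $t\ge18T+10$, and Theorem 3.4 applies.

For part 3, the absolute row sums of $W$ are less than 1, so $z(h_t)\to0$ on the neurons. Hence $z(d^c_{fix})$ vanishes there. On $J$ and $J'$ it agrees with $z(h_t)$ for $t\ge2$. Every optimal flow for such an $h_t$ is thus a cheapest standard flow for $d^c_{fix}$. The limit $d^c_{fix}$ is near-linear, so this flow is optimal by Lemma A.1. □

*Proof of Corollary 3.2.* Take $c_0=c$.

For part 1, use a machine that never halts, with $k=0$, and sum over the $\binom n2$ pairs.

For part 2, use all machines that halt on input $0$. A computable bound on their running times would decide halting on input $0$. This would decide halting on any input $k$, since a program can begin with $k$ increments.

For part 3, use the fixed machine of Section 2.3.

For part 4, divide all rewards by $n+3$. This places them in $[0,1]$ and changes no optimal flows. Given $k$, we can compute $j$ such that the rescaled ball has probability greater than $1/j$. If $T<\infty$, then $T\le\tau<\infty$ throughout the ball, which forces $T\le f(j)$. A computable $f$ would therefore decide halting.

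For part 5, apply Hoeffding's inequality to each row and each subset of $S$. With $i$ samples per row, the empirical chain is farther than $\sigma$ from $M$ with probability at most $n2^ne^{-2i\sigma^2}$. □

### A.4 Tolerances

*Proof of Theorem 4.1.* Flows have total mass one. So if all reduced costs of a basis are at least $-\varepsilon_t$, its flow is within $\varepsilon_t$ of optimal.

**Part 1.** Write $d=d^c_{fix}$ and $D_t=\|h_t-d\|$. Then $D_{t+1}\le cD_t+\varepsilon_t$. By induction, $D_t\le\kappa\rho^t$, where $\kappa=D_0+\varepsilon_0/(\rho-c)$.

Let $\Delta$ be the smallest nonzero absolute value of a reduced cost under $d$, over all bases of all the LPs, with $\Delta=1$ if there is none. Reduced costs under $h_t$ and $d$ differ by at most $2nD_t$. Let $t_0$ be the first time with $(\varepsilon_0+2n\kappa)\rho^{t_0}<\Delta$.

A basis accepted at a time $t\ge t_0$ has reduced costs greater than $-\Delta$ under $d$, and hence nonnegative. All stored flows are then optimal for $d$, which gives $D_{t+1}\le cD_t$. For $t>t_0$, the previously stored bases therefore have reduced costs at least $-2n\kappa\rho^{t_0}c^{t-t_0}$ under $h_t$. They are all kept once

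$$(\rho/c)^{t-t_0}\ge2n\kappa/\varepsilon_0.$$

For rational data, fix a maximizing action and an optimal basis for each pair. This exhibits $d$ as the unique solution of a rational linear system of polynomial size, so $\log(1/\Delta)$ is polynomially bounded. When $\rho=(1+c)/2$, both $\log(1/\rho)$ and $\log(\rho/c)$ are at least $(1-c)/2$. The bound on $\tau$ follows.

**Part 2.** Treat the four states as one block, with matching difference $z$. Call a pair $(x,y)$ a *cross pair* if $x$ is odd and $y$ is even. Define an MDP $M^0$ with two actions:

- Action $a$ has rewards $(0,1,0,1)$, fixes states 1 and 3, and swaps states 2 and 4.
- Action $a'$ has rewards $(0,1+c/4,1/2,1/2)$ and sends every state to state 1.

Let $h^0_t$ be its exact iterates. Then $z(h^0_1)=-c/4$. By induction on $t\ge1$, all off-diagonal entries of $h^0_t$ are at least $1/2$, and its cross entries are at least $1$ and differ by at most $1/4$. On cross pairs, action $a$ attains the maximum defining $h^0_{t+1}$, with a margin of at least $3c/4$.

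Consider the MDPs at distance less than $\theta$ from $M^0$ in which, for every cross pair $(x,y)$, the vector $\nu=P^a_x-P^a_y$ satisfies

$$\nu_1,\ -\nu_2,\ \nu_3,\ -\nu_4>\theta/4.$$

This set is open. To see that it is nonempty, divert probability $\theta/2$ from each transition of $a$ to the other state of the same parity.

By contraction, $\sup_t\|h_t-h^0_t\|=O(\theta+\varepsilon_0)$ on this set, with a constant depending only on $c$. So for small $\theta$ and $\varepsilon_0$, and all $t\ge1$:

- $|z(h_1)|\ge c/8$;
- action $a$ determines $h_{t+1}$ on cross pairs;
- every off-diagonal entry of $h_t$ exceeds the difference of any two cross entries.

By the last property, the direct arc from an odd state to an even state is a shortest path. Given a flow $\lambda$ for action $a$ and a cross pair, decompose its off-diagonal part into cycles and paths from odd to even states. Drop the cycles, replace the paths by direct arcs, and return the freed mass to the diagonal. The resulting *direct flow* $\bar\lambda$ costs no more than $\lambda$ under every $h_t$ with $t\ge1$.

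Direct flows are parametrized by

$$\phi=\bar\lambda(1,4)\in\big[(\nu_1+\nu_2)^+,\ \min(\nu_1,-\nu_4)\big].$$

This interval has length $\min_j|\nu_j|>\theta/4$. The cost is a linear function of $\nu$ plus $\phi\,z(h_t)$. For the pair $(1,2)$ we have $\phi\ge1-2\theta$, and for the other three cross pairs $\phi\le2\theta$.

Now form $z(h_{t+1})$. The linear terms cancel. The reward terms also cancel, since under $a$ both odd rewards lie below both even rewards. Hence

$$-\operatorname{sgn}(z(h_t))\,z(h_{t+1})\ge c(1-6\theta)\,|z(h_t)|-2\varepsilon_t.$$

Choose $\theta$ small enough that also $c(1-6\theta)>\rho$. Put

$$\kappa'=\max\Big(\frac9\theta,\ \frac2{c(1-6\theta)-\rho}\Big),$$

and suppose $\varepsilon_0\le c/(8\kappa')$. By induction, for $t\ge1$, the sign of $z(h_t)$ alternates and $|z(h_t)|\ge\kappa'\varepsilon_t$.

If one flow were accepted at both $t$ and $t+1$, its direct version would have $\phi$ within $1/\kappa'\le\theta/9$ of both ends of the interval. This is impossible, since the interval is longer than $\theta/4$.

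This proves part 2 for small $\varepsilon_0$. Multiplying the rewards and $\varepsilon_0$ by the same positive constant gives the general case. □
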